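# Minimax Regret of Multilevel Q-Learning with UCB Exploration under Almost Surely Lipschitz Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Q-learning with Upper Confidence Bound (UCB) exploration has regret $\tilde O(K^{(d+1)/(d+2)})$ over $K$ episodes when the state-action space has covering dimension $d$, the optimal value function is Lipschitz, and the transitions are almost surely Lipschitz. We improve this theorem with an algorithm that learns each scale of the value function on its own partition. Suppose that the value function is $\alpha$-Hölder, and that $m$ steps of length $t$ in the state space span a distance $O(m^\theta t)$, which always holds with $\theta=1$. Then the regret is $\tilde O(K^{1-1/\kappa})$ with $\kappa=\max\{d/\alpha,\ \theta d+2\}$. Earlier bounds give $\kappa=d/\alpha+2$, which is strictly larger unless $\alpha=\theta=1$. In particular, the rate $K^{(d+1)/(d+2)}$ requires only $\alpha=d/(d+2)$, and under the original Lipschitz assumptions it is not optimal on snowflake or ultrametric state spaces. Matching lower bounds show that the new exponent is sharp for every $\alpha$ and $\theta$.

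**Keywords:** reinforcement learning; Q-learning; metric space; multilevel Monte Carlo; minimax regret

## 1. Background

### 1.1. Markov Decision Processes on Metric Spaces

In an episodic Markov Decision Process (MDP), an agent repeatedly observes a state, takes an action, collects a reward, and moves to a random next state. When the state-action space is infinite, the agent may never see the same pair twice, so it must share observations between nearby pairs.

Two kinds of continuity justify this sharing. The first is that nearby pairs lead to nearby next states. The second is that nearby states have similar optimal values. Together they imply that the expected future value is almost constant on a small cell, and Q-learning can then treat the cell as one entry of a table.

### 1.2. Single-Level and Multilevel Estimation

To reach accuracy $\epsilon$ with one table, the cells must be small enough to have bias $\epsilon$, and each cell needs about $\epsilon^{-2}$ samples. The costs of resolution and of noise multiply.

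A multilevel estimator instead writes the value function as a sum of layers. A layer of amplitude $m\epsilon$ needs only about $m^2$ samples per cell. If the layers of large amplitude vary slowly, they can use large cells, and the two costs separate. In Reinforcement Learning (RL), the difficulty is that the value function is unknown. Its layers must be built during learning, from estimates that are accurate only where the agent has been.

## 2. Introduction

Ye and Chen [1] extended Q-learning with UCB exploration [2] to compact metric spaces. They assume that $V^*$ is Lipschitz and that the next state is almost surely Lipschitz in the current state-action pair. Their main theorem bounds the regret by $\tilde O(K^{(d+1)/(d+2)})$, under two further conditions on the run of the algorithm ([1], Section 5.2).

The same exponent is known whenever $Q^*$ is Lipschitz [3–5]. The strongest bounds known to us replace $d$ by the zooming dimension [6–8]. Among these works, Tiapkin et al. [8] also assume almost surely Lipschitz transitions. Deterministic systems are treated in [9].

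The exponent is usually regarded as optimal because of the lower bounds for Lipschitz bandits [10,11]. Those constructions let an outcome jump by a fixed amount with a probability that depends on the action. Almost surely Lipschitz transitions do not allow such jumps, so the bandit bounds do not settle the setting of [1]. Moreover, expanding dynamics naturally produce value functions that are only Hölder continuous [12,13]. For an $\alpha$-Hölder $Q^*$, the results of [3–7] apply after raising the metric to the power $\alpha$, and they give regret $\tilde O(K^{1-1/\kappa})$ with $\kappa=d/\alpha+2$.

This paper makes two contributions. (1) We prove a regret bound for every state space and every modulus of continuity of $V^*$, with no condition on the run of the algorithm. It improves both the covering and the zooming exponents. (2) We prove lower bounds that match it up to logarithmic factors in $K$. The main cases are below; a smaller $\kappa$ is better.

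| State space and value function | Earlier $\kappa$ | New $\kappa$ |
|---|---|---|
| Arbitrary, $\alpha$-Hölder | $d/\alpha+2$ | $\max\{d/\alpha,\ d+2\}$ |
| Snowflake of exponent $\theta<1$, Lipschitz | $d+2$ | $\max\{d,\ \theta d+2\}$ |
| Ultrametric, Lipschitz | $d+2$ | $\max\{d,\ 2\}$ |

The last two rows use the same assumptions on the MDP as [1]. For example, take $d=2$. With a Euclidean state space and $\alpha=1/2$, the regret falls from $K^{5/6}$ to $K^{3/4}$. With an ultrametric state space and $\alpha=1$, it falls from $K^{3/4}$ to $K^{1/2}$.

Several ingredients come from earlier work. The telescoping estimator is that of multilevel Monte Carlo [14,15], which has been applied to MDPs with a simulator [16]. Rates made of a coarse-scale term and a fine-scale term also occur in conditional distribution estimation [17]. Reference functions and updates in blocks follow [18], and fixing a reference once the upper and lower estimates are close follows [19]. Our truncated error sums are related to the clipping arguments of [6,20]. The link between snowflakes and the absence of straight chains is studied in [21]. The testing argument for the lower bound is standard [22].

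The new ingredients are the rate in Definition 1, the online construction of references in Lemma 2, and the recursion across accuracies in Lemmas 5 and 6.

## 3. Notation and Settings

### 3.1. Q-Learning

Let $(\mathcal S,d_{\mathcal S})$ and $(\mathcal A,d_{\mathcal A})$ be compact metric spaces of diameter at most $1$. Equip $\mathcal Z=\mathcal S\times\mathcal A$ with the metric $d_{\mathcal Z}=\max\{d_{\mathcal S},d_{\mathcal A}\}$. Let $N(\rho)$ be the least number of sets of diameter at most $\rho$ that cover $\mathcal Z$. The covering dimension $d>0$ enters through the bound

$$N(\rho)\le c_0\rho^{-d},\qquad 0<\rho\le1. \tag{1}$$

An episode has $H$ steps. Step $h$ has a Borel reward function $r_h:\mathcal Z\to[0,1]$ and an unknown transition kernel $\mathcal P_h$. We write $\mathcal P_hf(z)=\int f\,d\mathcal P_h(\cdot|z)$. The optimal values satisfy

$$Q_h^*=r_h+\mathcal P_hV_{h+1}^*,\qquad V_h^*(x)=\sup_aQ_h^*(x,a),\qquad V^*_{H+1}=0.$$

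Put $\mathrm{gap}_h(x,a)=V_h^*(x)-Q_h^*(x,a)$.

### 3.2. Continuity Assumptions

Fix $M\ge1$ and a *modulus* $\omega$. This is a continuous, concave, nondecreasing function on $[0,\infty)$ with $\omega(0)=0<\omega(1)$. We assume the following for all $h$.

**Assumption 1.** For all $z,z'\in\mathcal Z$, there is a coupling $(X,Y)$ of $\mathcal P_h(\cdot|z)$ and $\mathcal P_h(\cdot|z')$ with $d_{\mathcal S}(X,Y)\le Md_{\mathcal Z}(z,z')$ almost surely.

**Assumption 2.** $|V_h^*(x)-V_h^*(y)|\le\omega(d_{\mathcal S}(x,y))$ for all $x,y\in\mathcal S$.

**Assumption 3.** Either $r_h$ is known, or it is observed at the visited pairs and satisfies $|r_h(z)-r_h(z')|\le\omega(Md_{\mathcal Z}(z,z'))$.

The setting of [1] is $\omega(t)=Dt$ with known rewards, since its updating rule evaluates $r_h$ throughout a ball. We read its transition condition as the existence of a coupling. If that condition is imposed on independent draws, it forces deterministic transitions, which Assumption 1 also covers.

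### 3.3. Performance Measure

In episode $k$ the agent follows a policy $\pi_k$ from an initial state $x_1^k$, which an adversary may choose using the past. It visits the pairs $z_h^k=(x_h^k,a_h^k)$. With $V^{\pi}_1$ the expected total reward of $\pi$, the performance measure is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(x_1^k)-V_1^{\pi_k}(x_1^k)\big).$$

The notation $\tilde O$ hides polynomials in $H$ and $\log(K/p)$, where $p$ is the failure probability. It also hides constants that depend on the spaces, $M$ and $\omega$.

A *$t$-chain* of $m$ steps is a sequence $x_0,\dots,x_m$ in $\mathcal S$ with $d_{\mathcal S}(x_{i-1},x_i)\le t$ for all $i$. Let $\ell_t(x,y)\in\{0,1,\dots,\infty\}$ be the least number of steps in a $t$-chain from $x$ to $y$.

**Definition 1.** The *reach* $\chi(m,t)$ is the maximum of $t$ and of the distances $d_{\mathcal S}(x_0,x_m)$ over all $t$-chains of $m$ steps. For $T>0$, put

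$$\Omega(m,t)=\omega\big(\min\{1,\chi(m,t)\}\big),\qquad \psi(T)=\max_{m=1,2,\dots}\ \frac1m\,\Omega\Big(m,\big(m^2/T\big)^{1/d}\Big).$$

The maximum exists because $\Omega\le\omega(1)$.

**Lemma 1.** *For positive integers $m$ and $\lambda$, the following hold.*

1. *$\Omega$ is nondecreasing in both arguments and tends to $0$ as $t\to0$. Moreover, $\Omega(\lambda m,t)\le\lambda\Omega(m,t)$, and $\Omega(1,t)\ge\omega(t)$ for $t\le1$.*
2. *$\psi(T/\lambda^2)\le\lambda\psi(T)$.*
3. *$|V_h^*(x)-V_h^*(y)|\le\Omega(m,t)\,(1+\ell_t(x,y)/m)$.*
4. *Suppose that $\chi(n,t)\le bt$ for all $t$, for some integer $n\ge2$ and some $b\in[1,n]$. Then, with $\theta=\log b/\log n$,*

$$\chi(m,t)\le b\,m^\theta t\qquad\text{for all }m,t. \tag{2}$$

**Proof.** Chains may repeat points, so $\chi$ is nondecreasing. The triangle inequality gives $\chi(\lambda m,t)\le\lambda\chi(m,t)$. Part 1 follows from this, $\chi(1,t)=t$, and the concavity of $\omega$.

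For part 2, let $t=(\lambda^2m^2/T)^{1/d}$. Then $\Omega(m,t)\le\Omega(\lambda m,t)\le\lambda m\,\psi(T)$.

For part 3, cut a shortest chain into $\lceil\ell_t(x,y)/m\rceil$ pieces of at most $m$ steps, and apply Assumption 2 to each piece.

For part 4, every $n$th point of a $t$-chain forms a $bt$-chain, so $\chi(n^i,t)\le b^it$. Take the least $i$ with $n^i\ge m$. $\square$

Condition (2) always holds with $b=\theta=1$. By part 4, it holds with some $\theta<1$ as soon as chains of one fixed number of steps are uniformly far from straight.

If $d_{\mathcal S}$ is the power $\theta$ of another metric, which is called a snowflake, then (2) holds with that $\theta$. If $\mathcal S$ is ultrametric, it holds with $\theta=0$. A basic ultrametric example is the sequence space $\mathcal C_d=\{0,1\}^{\mathbb N}$, in which two sequences whose longest common prefix has length $n$ are at distance $2^{-n/d}$. Random nearest-neighbor updates of such a sequence satisfy Assumption 1.

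### 3.4. Iterative Updating Rule

Let $\Lambda$ be the least power of two with $\Lambda\ge38H$, and set

$$L=\lceil\log_2(HK)\rceil+1,\qquad\iota=\lceil\log(6HKL^2/p)\rceil,\qquad G=9HL\Lambda,\qquad\mathcal E=\{2^i/K:0\le i<L\}.$$

The largest element of $\mathcal E$ lies in $[H,2H)$. The algorithm keeps one estimator for each step $h$ and each accuracy $\epsilon\in\mathcal E$. We describe one of them and suppress these two indices.

**Levels.** Put $\sigma_j=2^jG\epsilon$, and let $J$ be the least $j\ge0$ with $\sigma_{j+1}\ge H$. Then $J+1\le L$. Put $m_0=1$, and $m_j=2^jG$ for $j\ge1$. For $0\le j\le J$, define

$$t_j=\max\big\{t\in\{1,\tfrac12,\tfrac14,\dots\}:\Omega(m_j,t)\le m_j\epsilon\big\},\qquad n_j=72\,\iota\,(\sigma_j/\epsilon)^2 .$$

By Lemma 1, $t_0\le t_1\le\dots\le t_J$ and $\omega(t_0)\le\epsilon$.

Choose a maximal set of centers in $\mathcal Z$ with pairwise distances greater than $t_j/(2M)$. Assign each point to its nearest center, breaking ties in a fixed order. This gives a partition $\mathcal B_j$ into cells of diameter at most $t_j/M$, and

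$$|\mathcal B_j|\le c_1(2t_j)^{-d},\qquad c_1=c_0(4M)^d. \tag{3}$$

**References.** For $1\le j\le J$ we keep an initially empty list of *anchors* $(y_1,v_1),\dots,(y_n,v_n)$. Here $y_i$ is a state and $v_i$ is an estimate of $V_{h+1}^*(y_i)$. Let $\Pi_I$ denote the projection onto a closed interval $I$. Define

$$I_i(x)=\big\{u\in\mathbb R:|u-v_i|\le\epsilon\,(\ell_{t_j}(x,y_i)-1)_+\big\},\qquad W_j(x)=\Pi_{I_1(x)}\circ\cdots\circ\Pi_{I_n(x)}(0).$$

Note that the oldest anchor acts last. A state $x$ is *settled* at level $j$ if $d_{\mathcal S}(x,y_i)\le t_j$ for some $i$.

**Lemma 2.** *The reference $W_j$ has the following properties.*

1. *If $d_{\mathcal S}(x,y)\le t_j$, then $|W_j(x)-W_j(y)|\le\epsilon$.*
2. *If $x$ is settled, appending anchors does not change $W_j(x)$.*
3. *If $x$ is settled and $|v_i-V_{h+1}^*(y_i)|\le\sigma_j/2$ for all $i$, then $|W_j(x)-V^*_{h+1}(x)|\le2\sigma_j$.*

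**Proof.** In part 1, either $I_i(x)=I_i(y)=\mathbb R$, or the corresponding endpoints of these intervals differ by at most $\epsilon$. The map $(u,a,a')\mapsto\Pi_{[a,a']}(u)=\max\{a,\min\{u,a'\}\}$ is $1$-Lipschitz in the maximum norm. The claim follows by induction along the composition.

If $x$ is settled, some $I_i(x)$ is the single point $v_i$. The projection onto it discards the effect of all later anchors, which proves part 2.

For part 3, Lemma 1 and $\epsilon\le\sigma_j/2$ give, for every $i$,

$$|v_i-V^*_{h+1}(x)|\le\tfrac12\sigma_j+\sigma_j+\epsilon\,\ell_{t_j}(x,y_i)\le2\sigma_j+\epsilon\,(\ell_{t_j}(x,y_i)-1)_+ .$$

So every $I_i(x)$ meets the interval $I^*=[V^*_{h+1}(x)-2\sigma_j,\,V^*_{h+1}(x)+2\sigma_j]$. In particular, the single point above lies in $I^*$. Projection onto an interval that meets $I^*$ maps $I^*$ into itself, so $W_j(x)\in I^*$. $\square$

**Targets.** At the start of episode $k$ the algorithm has upper and lower value estimates $\overline V_{h+1}^k$ and $\underline V^k_{h+1}$. They are defined in (6) below, and both vanish when $h=H$. Set

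$$\overline W^k_0=\overline V^k_{h+1},\qquad\underline W_0^k=\underline V^k_{h+1},\qquad\overline W^k_{J+1}=\underline W^k_{J+1}=0 .$$

For $1\le j\le J$, use the anchors present at the start of episode $k$. Put $\overline W_j^k(x)=\underline W_j^k(x)=W_j(x)$ if $x$ is settled at level $j$. Otherwise put $\overline W^k_j(x)=+\infty$ and $\underline W^k_j(x)=-\infty$. The targets at level $j=0,\dots,J$ are

$$\overline f_j^k=\Pi_{[-6\sigma_j,6\sigma_j]}\big(\overline W^k_j-\underline W^k_{j+1}\big),\qquad\underline f_j^k=\Pi_{[-6\sigma_j,6\sigma_j]}\big(\underline W^k_j-\overline W^k_{j+1}\big). \tag{4}$$

**Definition 2** (Updating rule). For each cell of $\mathcal B_j$, divide the episodes $i$ in which $z_h^i$ lies in that cell into consecutive *blocks* of $n_j$ episodes. Consider the last block completed before episode $k$ in the cell containing $z$. Let $\overline q^k_j(z)$ and $\underline q^k_j(z)$ be the averages of $\overline f^i_j(x_{h+1}^i)$ and $\underline f^i_j(x_{h+1}^i)$ over this block.

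The estimator is *ready* at $z$ if such a block exists at every level. In that case, put

$$\overline Q_h^{k,\epsilon}(z)=\hat r(z)+\sum_{j=0}^J\overline q_j^k(z)+4L\epsilon,\qquad\underline Q_h^{k,\epsilon}(z)=\hat r(z)+\sum_{j=0}^J\underline q_j^k(z)-4L\epsilon. \tag{5}$$

Here $\hat r=r_h$ if the reward is known. Otherwise $\hat r(z)$ is the first reward observed in the level-$0$ cell of $z$. In both cases $|\hat r(z)-r_h(z)|\le\epsilon$.

Finally, let $\overline Q_h^k(z)$ be the minimum of $H$ and all ready values $\overline Q_h^{k,\epsilon}(z)$. Let $\underline Q_h^k(z)$ be the maximum of $0$ and all ready values $\underline Q_h^{k,\epsilon}(z)$. The action $\pi_{k,h}(x)$ maximizes $\overline Q_h^k(x,\cdot)$ to within $1/K$, and

$$\overline V_h^k(x)=\min\big\{H,\ \overline Q_h^k(x,\pi_{k,h}(x))+1/K\big\},\qquad\underline V_h^k(x)=\underline Q_h^k(x,\pi_{k,h}(x)). \tag{6}$$

A bounded Borel function has universally measurable approximate maximizers ([23], Proposition 7.50), and we choose the actions in this way.

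## 4. Performance Measure Algorithms and Theorems

**Theorem 1.** *Suppose that (1) and Assumptions 1–3 hold, and let $p\in(0,1)$. There is an absolute constant $C$ such that, with probability at least $1-p$, Algorithm 1 satisfies*

$$\mathrm{Regret}(K)\le C\sqrt{c_1\iota}\;H^4L^3\Big(K\psi(K)+H\sqrt K\Big)=\tilde O\big(K\psi(K)\big).$$

---

**Algorithm 1** Multilevel Q-learning with UCB exploration.

Start with empty anchor lists and empty blocks. For $k=1,\dots,K$:

1. Define $\pi_k$, $\overline V^k$, $\underline V^k$ and the targets by (4)–(6), using only earlier episodes.
2. Follow $\pi_k$ from $x_1^k$. Put $\Delta_h^k=(\overline V_h^k-\underline V_h^k)(x_h^k)$ for $1\le h\le H+1$.
3. For every $h$, $\epsilon$ and $0\le j\le J$, add $\overline f_j^k(x^k_{h+1})$ and $\underline f_j^k(x^k_{h+1})$ to the current block of the level-$j$ cell of $z_h^k$.
4. For every $h$, $\epsilon$ and $1\le j\le J$, check whether $x_{h+1}^k$ is unsettled at level $j$ and $\Delta^k_{h+1}\le\sigma_j$. If so, append the anchor $\big(x_{h+1}^k,\ \tfrac12(\overline V^k_{h+1}+\underline V^k_{h+1})(x^k_{h+1})\big)$.

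---

The algorithm stores anchors and a few numbers per visited cell. It does not estimate the transition kernel or use $d$. The upper bound uses $\Omega$ only through parts 1–3 of Lemma 1, so the majorant $bm^\theta t$ from (2) may be used in place of $\chi$.

**Theorem 2.** *Let $H\ge2$ and $M\ge1$, and let $\omega$ be any modulus. Suppose that one of the following holds.*

*(a) $\mathcal S$ contains a nonconstant Lipschitz curve, $\mathcal A$ has at least two points, and $N(\rho)\ge c_2\rho^{-d}$ on $(0,1]$ for some $c_2>0$.*

*(b) $\mathcal S$ is the disjoint union of $\mathcal C_d$ and an arbitrary, possibly empty, compact space $\mathcal X$ of diameter at most $1$. Points in different parts are at distance $1$, and $\mathcal A$ consists of two points at distance $1$.*

*Then there is $c>0$ with the following property. For every $K$ and every algorithm, there are an MDP satisfying Assumptions 1–3 with known rewards, and a fixed sequence of initial states, such that*

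$$\mathbb E\,\mathrm{Regret}(K)\ge c\,K\psi(K).$$

Case (a) includes Euclidean cubes. In case (b), adding $\mathcal C_d$ to a space $\mathcal X$ with covering numbers $O(\rho^{-d})$ preserves that covering bound and does not change $\Omega$. Hence, for every reach function that can occur, Theorem 1 is the best bound in terms of $(\chi,\omega,d)$, up to the factors hidden in $\tilde O$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\omega(t)=Dt^\alpha$ with $0<\alpha\le1$, and let (2) hold with $0\le\theta\le1$. With probability at least $1-p$,*

$$\mathrm{Regret}(K)=\tilde O\big(K^{1-1/\kappa}\big),\qquad\kappa=\max\{d/\alpha,\ \theta d+2\}.$$

*For every such $\alpha$ and $\theta$, there are spaces on which this exponent is optimal.*

*Suppose in addition that $\mathcal Z$ is doubling, and that for some $d_0>0$ each set $\{\mathrm{gap}_h\le\rho^\alpha\}$, $0<\rho\le1$, is covered by $O(\rho^{-d_0})$ sets of diameter at most $\rho$. Then the same algorithm satisfies the bound with the zooming dimension $d_0$ in place of $d$.*

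## 5. Main Analysis

### 5.1. Concentration of Measure

For the analysis only, define $\tilde f_j^k$ and $\tilde Q_h^{k,\epsilon}$ in the same way as $\underline f_j^k$ and $\underline Q_h^{k,\epsilon}$, but with $V_{h+1}^*$ in place of $\underline W_0^k$.

**Lemma 3.** *With probability at least $1-p/2$, the following holds for all $h,\epsilon,j$, every completed level-$j$ block $\mathcal I$, and each of the three sequences $g^i=\overline f^i_j$, $g^i=-\underline f^i_j$ and $g^i=-\tilde f^i_j$:*

$$\frac1{n_j}\sum_{i\in\mathcal I}\big(\mathcal P_hg^i(z_h^i)-g^i(x_{h+1}^i)\big)\le\epsilon .$$

**Proof.** Fix $h,\epsilon,j$, one of the three sequences, and an episode $k$. Select the first $n_j$ episodes $i\in[k,K]$ in which $z_h^i$ lies in the level-$j$ cell of $z_h^k$, or all of them if there are fewer.

Both $g^i$ and the decision to select $i$ are determined before $x_{h+1}^i$ is drawn. The selected terms are therefore martingale differences, each with conditional range at most $12\sigma_j$. By the Azuma–Hoeffding inequality, their sum exceeds $n_j\epsilon$ with probability at most $\exp(-n_j\epsilon^2/(72\sigma_j^2))=e^{-\iota}$.

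Every completed block is such a selection. A union bound over at most $3HL^2K$ choices finishes the proof. $\square$

Lemmas 4 and 5 are stated on this event. Put $U_h^k=(\overline V_h^k-V_h^*)(x_h^k)$.

**Lemma 4.** *Wherever the estimator is ready,*

$$\max\{\underline Q_h^{k,\epsilon},\tilde Q_h^{k,\epsilon}\}\le Q_h^*\le\overline Q_h^{k,\epsilon}.$$

*Moreover, $\underline V_h^k\le V_h^*\le\overline V_h^k$ everywhere, and*

$$U_h^k\ge0,\qquad\mathrm{gap}_h(z_h^k)+U_h^k\le\Delta_h^k\le H. \tag{7}$$

**Proof.** We use induction on $k$. Suppose that the claims hold for all earlier episodes, and fix $h$ and $\epsilon$. By the anchor rule, every existing level-$j$ anchor has error at most $\sigma_j/2$.

For this proof only, append to each list finitely many exact anchors $(y,V_{h+1}^*(y))$ until every state is settled. Let $W_1,\dots,W_J$ be the resulting references, and put

$$W_0=V^*_{h+1},\qquad W_{J+1}=0,\qquad f_j=W_j-W_{j+1}.$$

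Then $\sum_{j=0}^Jf_j=V^*_{h+1}$. By Lemma 2 and $\sigma_{J+1}\ge H$, we have $|W_j-V^*_{h+1}|\le2\sigma_j$ for $0\le j\le J+1$. Hence $|f_j|\le6\sigma_j$.

Settled values never change. Together with the induction hypothesis, this gives $\underline W_j^i\le W_j\le\overline W_j^i$ for all $i<k$. The projection in (4) is monotone and fixes $f_j$, so

$$\max\{\underline f_j^i,\tilde f^i_j\}\le f_j\le\overline f^i_j\qquad\text{on }\mathcal S,\ \text{for all }i<k. \tag{8}$$

Each of $W_j$ and $W_{j+1}$ changes by at most $\epsilon$ over a distance $t_j$. This follows from Lemma 2, the monotonicity of $t_j$, and $\omega(t_0)\le\epsilon$. Assumption 1 therefore gives

$$|\mathcal P_hf_j(z)-\mathcal P_hf_j(z')|\le2\epsilon\qquad\text{for }z,z'\text{ in the same cell of }\mathcal B_j. \tag{9}$$

Let the estimator be ready at $z$, and let $\mathcal I$ be the block that defines $\overline q_j^k(z)$. By (9), (8) and Lemma 3,

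$$\mathcal P_hf_j(z)\le\frac1{n_j}\sum_{i\in\mathcal I}\mathcal P_h\overline f_j^i(z_h^i)+2\epsilon\le\overline q^k_j(z)+3\epsilon .$$

The function $f_j$ depends on the data in the block, but concentration was applied only to the predictable functions $\overline f^i_j$.

Sum over $j$ and add the reward. Since $3(J+1)\epsilon+\epsilon\le4L\epsilon$, we obtain $Q_h^*(z)\le\overline Q_h^{k,\epsilon}(z)$. The two lower estimates follow in the same way.

Thus $\underline Q_h^k\le Q^*_h\le\overline Q_h^k$, and (6) gives the bounds on $V_h^*$. Finally, $\mathrm{gap}_h(z_h^k)+U_h^k=\overline V_h^k(x_h^k)-Q_h^*(z_h^k)\le\Delta_h^k$. $\square$

### 5.2. Recursion for the Confidence Widths

For a given $\epsilon$, let $N_j$ be the maximum over $h$ of the number of cells of $\mathcal B_j$ that meet $\{\mathrm{gap}_h\le2G\epsilon\}$. Define

$$B(\epsilon)=\sum_{j=0}^Jn_jN_j,\qquad F(s)=\max_h\sum_{k=1}^K(\Delta_h^k-s)_+,\qquad R(\epsilon)=38F(G\epsilon)+3G\epsilon B(\epsilon).$$

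**Lemma 5.** *Let $\epsilon\in\mathcal E$ and $\eta=9L\epsilon$. For all $h\le H$ and $s\ge0$,*

$$\sum_k(\Delta_h^k-s-\eta)_+\le\sum_k(\Delta_{h+1}^k-s)_++R(\epsilon), \tag{10}$$

$$\sum_k\big(\mathrm{gap}_h(z_h^k)+U_h^k\big)\le\sum_kU_{h+1}^k+K\eta+R(\epsilon). \tag{11}$$

**Proof.** Recall that $\sigma_0=G\epsilon$. Call episode $k$ ready if the estimator for $(h,\epsilon)$ is ready at $z_h^k$.

*Episodes that are not ready.* If such an episode has $\Delta_h^k\le2\sigma_0$, then $\mathrm{gap}_h(z_h^k)\le2\sigma_0$ by (7). For some $j$, it is then one of the first $n_j$ visits to one of at most $N_j$ cells. There are at most $B(\epsilon)$ episodes of this kind. If instead $\Delta^k_h>2\sigma_0$, then $\Delta_h^k\le2(\Delta_h^k-\sigma_0)$. Hence

$$\sum_{k\text{ not ready}}\Delta_h^k\le2\sigma_0B(\epsilon)+2F(\sigma_0). \tag{12}$$

*Ready episodes.* For a sequence $w=(w^i)$, let $A_j^k[w]$ be its average over the block that defines $\overline q_j^k(z_h^k)$. A block is used for at most $n_j$ later visits to its cell. So, for nonnegative $w$,

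$$\sum_{k\text{ ready}}A_j^k[w]\le\sum_iw^i. \tag{13}$$

Let $\nu_j^i$ be the indicator that $x_{h+1}^i$ is unsettled at level $j$ at the start of episode $i$, with $\nu_0^i=\nu_{J+1}^i=0$. By (4),

$$(\overline f_j^i-\underline f_j^i)(x^i_{h+1})\le\mathbf 1_{\{j=0\}}\Delta_{h+1}^i+12\sigma_j(\nu_j^i+\nu_{j+1}^i).$$

The same inequality holds with $\tilde f^i_j$ and $U_{h+1}^i$ in place of $\underline f^i_j$ and $\Delta^i_{h+1}$.

Put $Y^k=\sum_j12\sigma_jA_j^k[\nu_j+\nu_{j+1}]$. By (5), (6), Lemma 4 and $8L\epsilon+1/K\le\eta$, every ready episode satisfies

$$\Delta_h^k\le\eta+A_0^k[\Delta_{h+1}]+Y^k,\qquad\mathrm{gap}_h(z_h^k)+U_h^k\le\eta+A_0^k[U_{h+1}]+Y^k. \tag{14}$$

*The cost of unsettled states.* If $\nu_j^i=1$, then either $\Delta_{h+1}^i>\sigma_j$ or episode $i$ creates a level-$j$ anchor.

The anchor states at level $j$ are pairwise more than $t_j$ apart. Pair each of them with an action for which $\mathrm{gap}_h\le2\sigma_0$. These pairs lie in distinct cells of $\mathcal B_j$, so there are at most $N_j$ anchors. Using (13),

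$$\sum_{k\text{ ready}}Y^k\le18\sum_{j=1}^J\sigma_j\sum_i\nu_j^i\le18\sum_{j=1}^J\sigma_j\Big(N_j+\#\{i:\Delta_{h+1}^i>\sigma_j\}\Big).$$

We have $18\sigma_j\le\sigma_0n_j$. Summing a geometric series also gives $\sum_{j\ge1}\sigma_j\mathbf 1_{\{\Delta>\sigma_j\}}\le2(\Delta-\sigma_0)_+$. Therefore

$$\sum_{k\text{ ready}}Y^k\le\sigma_0B(\epsilon)+36F(\sigma_0). \tag{15}$$

By (14) and convexity, a ready episode satisfies

$$(\Delta_h^k-s-\eta)_+\le A_0^k[(\Delta_{h+1}-s)_+]+Y^k.$$

Summing over $k$ and applying (12), (13) and (15) proves (10). The second inequality in (14) gives (11) in the same way, with (7) used for the episodes that are not ready. $\square$

### 5.3. Upper Bound of Cumulative Regret

Let $\Gamma(\epsilon)$ be the largest value of $\sigma_j^2N_j$ over all levels of all accuracies $\epsilon'\in\mathcal E$ with $\epsilon'\ge\epsilon$.

**Lemma 6.** *With probability at least $1-p$, simultaneously for all $\epsilon\in\mathcal E$,*

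$$\mathrm{Regret}(K)\le433\,HL\Big(\epsilon K+\frac{GL\iota\,\Gamma(\epsilon)}{\epsilon}\Big).$$

**Proof.** Work on the event of Lemma 3. Apply (10) backward in $h$ with $s=(H-h)\eta$, starting from $\Delta^k_{H+1}=0$. Since $H\eta=G\epsilon/\Lambda$, this gives

$$F(G\epsilon/\Lambda)\le HR(\epsilon)\qquad\text{for all }\epsilon\in\mathcal E .$$

If $G\epsilon\ge H$, then $F(G\epsilon)=0$, so $\epsilon R(\epsilon)=3G\epsilon^2B(\epsilon)$. Otherwise $\Lambda\epsilon\in\mathcal E$, and the last display gives $F(G\epsilon)\le HR(\Lambda\epsilon)$. As $38H\le\Lambda$, we then have

$$\epsilon R(\epsilon)\le\Lambda\epsilon\,R(\Lambda\epsilon)+3G\epsilon^2B(\epsilon).$$

Iterate this inequality. There are at most $L$ terms, and each accuracy $\epsilon'\ge\epsilon$ satisfies $\epsilon'^2B(\epsilon')\le72L\iota\,\Gamma(\epsilon)$. Hence

$$R(\epsilon)\le216\,GL^2\iota\,\Gamma(\epsilon)/\epsilon. \tag{16}$$

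Let $X_k=\sum_h\mathrm{gap}_h(z_h^k)\in[0,H^2]$. Summing (11) over $h$, with $U_1^k\ge0$ and $U_{H+1}^k=0$, yields

$$\sum_kX_k\le9HL\epsilon K+HR(\epsilon). \tag{17}$$

Let $\mathbb E_k$ denote expectation given the past and $x_1^k$. The Bellman equations give $\mathbb E_kX_k=(V_1^*-V_1^{\pi_k})(x_1^k)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process

$$\exp\Big(H^{-2}\sum_{i\le k}\big(\tfrac12\mathbb E_iX_i-X_i\big)\Big)$$

is a supermartingale. By Markov's inequality, with probability at least $1-p/2$,

$$\mathrm{Regret}(K)\le2\sum_kX_k+2H^2\iota .$$

Now insert (16) and (17). The term $2H^2\iota$ is absorbed, because level $0$ of the largest accuracy shows that $\Gamma(\epsilon)/\epsilon\ge G^2H$. $\square$

## 6. Regret Bounds in Covering Dimension

We first bound $\Gamma$ in terms of the rate $\psi$.

**Lemma 7.** *If $\epsilon\in\mathcal E$ and $\epsilon\ge\psi(T)$, then $\Gamma(\epsilon)\le c_1G^2(\epsilon^2T+4H^2)$.*

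**Proof.** Consider level $j$ of an accuracy $\epsilon'=\lambda\epsilon$, where $\lambda$ is a power of two. If $t_j=1$, then $N_j\le c_1$ by (3), and $\sigma_j\le2GH$.

If $t_j<1$, the maximality of $t_j$ and Lemma 1 give

$$\Omega(m_j,2t_j)>m_j\lambda\epsilon\ge m_j\psi(T/\lambda^2)\ge\Omega\big(m_j,(\lambda^2m_j^2/T)^{1/d}\big).$$

Hence $(2t_j)^d>\lambda^2m_j^2/T$, and (3) gives $N_j\le c_1T/(\lambda m_j)^2$. Since $\sigma_j\le Gm_j\lambda\epsilon$, we obtain $\sigma_j^2N_j\le c_1G^2\epsilon^2T$. $\square$

For the lower bound, we spread the next state along a path in $\mathcal S$ and let a hidden action shift it slightly along that path.

Let $\zeta:\mathbb R\to\mathcal S$ be a Borel map that is constant on $(-\infty,0]$ and on $[1,\infty)$. Take states $y_1,\dots,y_{n_S}$ and actions $a_1,\dots,a_{n_A}$, with $n_A\ge2$. We call Borel functions $\phi_{il}:\mathcal Z\to[0,1]$ *bumps* if

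- no two of them are positive at the same point;
- $\phi_{il}(y_i,a_l)=1$;
- $\phi_{il}(y_{i'},\cdot)=0$ for $i'\ne i$.

For $\mathbf l\in\{1,\dots,n_A\}^{n_S}$, put $\phi_{\mathbf l}=\sum_i\phi_{il_i}$.

**Lemma 8.** *Let $1/\delta\ge2$ be an integer with $K\delta^2\le n_Sn_A/8$. Suppose that $z\mapsto\zeta(u+\delta\phi_{\mathbf l}(z))$ is $1$-Lipschitz for all $u\in\mathbb R$ and all $\mathbf l$. Put*

$$w=\min\{1,\ \omega(d_{\mathcal S}(\zeta(0),\zeta(1)))\}.$$

*Let $H\ge2$, and let the initial states cycle through $y_1,\dots,y_{n_S}$. Then every algorithm has expected regret at least $K\delta w/20$ on some MDP that satisfies Assumptions 1–3 with known rewards and $M=1$.*

**Proof.** Let $v(x)=\min\{w,\omega(d_{\mathcal S}(x,\zeta(0)))\}$. Set $r_2(x,a)=v(x)$, and let all other rewards vanish.

Let $\xi$ be a standard normal variable, and put $g(u)=\mathbb E\,v(\zeta(u+\xi))$. Then $g(-1)\le0.16w$ and $g(2)\ge0.84w$. Dividing $[-1,2]$ into $3/\delta$ equal intervals, we find $u_0$ with

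$$g(u_0+\delta)-g(u_0)\ge\delta w/5 .$$

In the MDP indexed by $\mathbf l$, the first transition from $z$ leads to $\zeta(u_0+\delta\phi_{\mathbf l}(z)+\xi)$. All later transitions lead to a fixed state.

Using the same $\xi$ for two pairs verifies Assumption 1 with $M=1$. Since $\omega$ is subadditive, $V_2^*=v$ has modulus $\omega$. By the coupling, so does $Q_1^*=g(u_0+\delta\phi_{\mathbf l})$, and hence so does $V_1^*$. An episode that starts at $y_i$ and has $\phi_{il_i}(z_1^k)=0$ incurs regret at least $\delta w/5$.

Fix $i$ and all coordinates of $\mathbf l$ other than $l_i$. Let $K_i\le K/n_S+1$ be the number of episodes that start at $y_i$. Then $\delta^2K_i/n_A\le1/4$. Let $\tau_l$ count the episodes with $\phi_{il}(z_1^k)>0$, so that $\sum_l\tau_l\le K_i$.

Write $\mathbb P_l$ for the law of the history when $l_i=l$, and $\mathbb P_0$ for the law when the $i$th bump is removed. The chain rule and data processing give $\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le\delta^2\mathbb E_0\tau_l/2$. By the inequalities of Pinsker and Jensen,

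$$\frac1{n_A}\sum_l\mathbb E_l\tau_l\le\frac{K_i}{n_A}+K_i\sqrt{\frac{\delta^2K_i}{4n_A}}\le\frac34K_i .$$

Average over the other coordinates and sum over $i$. For a uniformly random $\mathbf l$, at least $K/4$ episodes in expectation miss the hidden bump. Some $\mathbf l$ therefore has expected regret at least $K\delta w/20$. $\square$

## 7. Conclusions of Main Theorems

### 7.1. Proofs of Main Theorems

**Proof of Theorem 1.** Put

$$\lambda=\big\lceil(c_1G^3L\iota)^{1/2}\big\rceil,\qquad T=K/\lambda^2,\qquad\epsilon_*=\lambda\big(\psi(K)+H/\sqrt K\big).$$

If $\epsilon_*>H$, then $\mathrm{Regret}(K)\le HK\le K\epsilon_*$.

Otherwise choose $\epsilon\in\mathcal E\cap[\epsilon_*,2\epsilon_*]$. Lemma 1 gives $\epsilon\ge\psi(T)$, and we also have $\lambda^2H^2/\epsilon\le\epsilon K$. By Lemmas 6 and 7,

$$\mathrm{Regret}(K)\le433\,HL\Big(\epsilon K+\lambda^2\epsilon T+\frac{4\lambda^2H^2}\epsilon\Big)\le5196\,HLK\epsilon_* .$$

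Since $G\le684H^2L$, we have $\lambda=O(\sqrt{c_1\iota}\,H^3L^2)$, and the stated bound follows. Taking $m=\lceil\sqrt K\rceil$ in Definition 1 shows that $K\psi(K)\ge\omega(1)\sqrt K/2$. So the bound is $\tilde O(K\psi(K))$. $\square$

**Proof of Theorem 2.** Let $m$ attain the maximum in $\psi(K)$, and put $t=\min\{1,(m^2/K)^{1/d}\}$. Then $\Omega(m,t)=m\psi(K)$ and $t^{-d}\ge K/m^2$.

It suffices to verify the hypotheses of Lemma 8 with

$$\delta=\frac1{\lambda m},\qquad d_{\mathcal S}(\zeta(0),\zeta(1))\ge c'\min\{1,\chi(m,t)\}, \tag{18}$$

where $\lambda$ and $c'\in(0,1]$ do not depend on $K$. Indeed, concavity then gives $w\ge c'\,\Omega(m,t)/\max\{1,\omega(1)\}$, so that $K\delta w/20\ge cK\psi(K)$.

*Case (a).* After restricting and reparametrizing the curve, we have a $1$-Lipschitz map $\zeta_0:[0,1]\to\mathcal S$ whose endpoints are at distance $\beta>0$. Put $\rho_0=\operatorname{diam}(\mathcal A)/4$ and $\rho=\rho_0t$.

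Choose maximal sets $\{y_i\}\subset\mathcal S$ and $\{a_l\}\subset\mathcal A$ with pairwise distances greater than $2\rho$. We can arrange that $n_A\ge2$. The closed balls of radius $2\rho$ around the pairs $(y_i,a_l)$ cover $\mathcal Z$ and have diameter at most $t$. Thus $n_Sn_A\ge c_2K/m^2$, and any integer $\lambda\ge\max\{2,\sqrt{8/c_2}\}$ gives $K\delta^2\le n_Sn_A/8$.

Take the bumps $\phi_{il}(z)=(1-d_{\mathcal Z}(z,(y_i,a_l))/\rho)_+$. Each $\phi_{\mathbf l}$ is a maximum of such functions, so it is $(1/\rho)$-Lipschitz.

Cut $[0,1]$ into $q=\lceil1/(m\rho)\rceil$ equal intervals. On one of them, the endpoints of $\zeta_0$ are at least $\beta/q$ apart. Let $\zeta$ be this piece, reparametrized on $[0,1]$ and extended by constants. Its Lipschitz constant is at most $1/q\le m\rho$, so $z\mapsto\zeta(u+\delta\phi_{\mathbf l}(z))$ is $1$-Lipschitz. Finally, $1/q\ge\frac12\rho_0\min\{1,mt\}$ and $\chi(m,t)\le mt$. This proves (18) with $c'=\beta\rho_0/2$.

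*Case (b).* Choose $n\ge0$ with $2^{-n/d}\le t<2^{-(n-1)/d}$. Pick one state $y_i$ in each of the $2^n$ cylinders of $\mathcal C_d$ given by a prefix of length $n$. Let $\phi_{il}$ be the indicator of the product of the $i$th cylinder with $\{a_l\}$. With $\lambda=2$, we have $K\delta^2\le2^n/4=n_Sn_A/8$.

The space $\mathcal C_d$ has two points at distance $2^{-n/d}\in(2^{-1/d}t,\,t]$. So, whichever term attains the maximum that defines $\chi(m,t)$, there is a $t$-chain $x_0,\dots,x_m$ with $d_{\mathcal S}(x_0,x_m)\ge2^{-1/d}\chi(m,t)$. Put $\zeta(u)=x_{\lfloor mu\rfloor}$ on $[0,1]$, extended by constants.

A shift of $u$ by at most $\delta$ moves $\zeta(u)$ by at most $t$. On the other hand, $\phi_{\mathbf l}(z)\ne\phi_{\mathbf l}(z')$ implies $d_{\mathcal Z}(z,z')\ge t$. This verifies the Lipschitz condition, and (18) holds with $c'=2^{-1/d}$. $\square$

**Proof of Corollary 1.** Put $s=\alpha(\theta+2/d)$. The $m$th term in the definition of $\psi(K)$ is at most

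$$\frac Dm\min\{1,\ b\,m^sK^{-\alpha/d}\}.$$

If $s\le1$, this is at most $DbK^{-\alpha/d}$. If $s>1$, the inequality $\min\{1,u\}\le u^{1/s}$ bounds it by $DbK^{-1/(\theta d+2)}$. In both cases $\psi(K)\le DbK^{-1/\kappa}$, and Theorem 1 applies.

*Sharpness for $\theta=1$.* Use case (a) of Theorem 2. The choice $m=1$ gives $\psi(K)\ge DK^{-\alpha/d}$. For $m=\lceil K^{1/(d+2)}\rceil$, the step length $(m^2/K)^{1/d}$ is at least $1/m$. A chain of $m$ steps can then traverse $\zeta_0$, so $\psi(K)\ge D\beta^\alpha/m$.

*Sharpness for $0<\theta<1$.* Let $\mathcal S$ and $\mathcal A$ be unit cubes of total Euclidean dimension $n$, with the metric $\|\cdot\|_\infty^\theta$. Then $d=n/\theta$. Consider the hard instances for the metric $\|\cdot\|_\infty$ and the modulus $Dt^{\alpha\theta}$. They have $M=1$, so they satisfy Assumptions 1–3 for the metric $\|\cdot\|_\infty^\theta$ and the modulus $Dt^\alpha$. By the previous case, they force regret of order $K^{1-1/\kappa}$ with $\kappa=\max\{n/(\alpha\theta),n+2\}$, as required.

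*Sharpness for $\theta=0$.* Use case (b) with $\mathcal X$ empty, and the choices $m=1$ and $m=\lceil\sqrt K\rceil$.

*Zooming dimension.* Either $t_0=1$ or $D(2bt_0)^\alpha>\epsilon$. Since $\epsilon<2H$ and $t_j\ge t_0$, we have

$$2G\epsilon\le(\mu t_j)^\alpha,\qquad\mu=2b\big(2G\max\{D,2H\}\big)^{1/\alpha}.$$

So $\{\mathrm{gap}_h\le2G\epsilon\}$ is covered by $O(t_j^{-d_0})$ sets of diameter at most $\mu t_j$. A single set suffices when $\mu t_j>1$.

The centers of $\mathcal B_j$ are $t_j/(2M)$-separated. By the doubling property, each covering set therefore meets at most $(\mu M)^{O(1)}$ cells. Thus $N_j\le c_1'(2t_j)^{-d_0}$, with $c_1'$ polynomial in $H$ and $L$. Lemma 7 and the proof of Theorem 1 use the covering assumption only through such a bound on $N_j$, so they apply with $d_0$ in place of $d$. $\square$

### 7.2. Discussion and Conclusions

The exponent $(d+1)/(d+2)$ of [1] is optimal under the conditions of Theorem 2(a), where the state space contains a Lipschitz curve. On those spaces, the Lipschitz assumption on $V^*$ can be weakened to $\alpha$-Hölder continuity without changing the exponent exactly when $\alpha\ge d/(d+2)$. On every state space that satisfies (2) with $\theta<1$, the original assumptions already give a smaller exponent.

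We have not optimized the logarithms or the power of $H$. For comparison, let $\omega(t)=Dt$. Then $t_j\ge\min\{1,\epsilon/(2D)\}$, and $\sigma_j\le H$ for all $j\le J$ whenever $G\epsilon\le H$. Hence $\Gamma(\epsilon)=O(H^2\epsilon^{-d})+\mathrm{poly}(H,L)$. For large $K$, Lemma 6 then gives regret $H^{1+4/(d+2)}K^{(d+1)/(d+2)}$ up to logarithms. The factor stated in [7,8] is $H^{5/2}$, and optimizing the net in [3] gives $H^{1+3/(d+2)}$.

The results have three limitations. First, rewards must be known or observed without noise, as in [1]. With noisy rewards as rough as $V^*$, the bandit lower bounds [10,11] apply. Second, the algorithm needs $M$, $\omega$ and a bound on $\chi$. Third, $K\psi(K)$ is not the minimax regret of every individual pair of spaces. For example, if $\mathcal S$ is finite and $\mathcal A$ is connected, Assumption 1 makes the transitions independent of the action. We leave a formula for every pair $(\mathcal S,\mathcal A)$ as an open problem.

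## Appendix A

### Appendix A.1. Wasserstein Lipschitz Transitions

The gain for Hölder value functions also holds under the weaker transition condition used in [7].

**Lemma A1.** *Weaken Assumption 1 to $\mathbb E\,d_{\mathcal S}(X,Y)\le Md_{\mathcal Z}(z,z')$. Replace $\chi(m,t)$ by $mt$ and $\ell_t$ by $d_{\mathcal S}/t$ in all definitions. Then Theorem 1 holds, and so does Corollary 1 with $\theta=1$.*

**Proof.** Parts 1–3 of Lemma 1 remain true, by the concavity and subadditivity of $\omega$. The proof of Lemma 2 is unchanged, and its first part now shows that $W_j$ is $(\epsilon/t_j)$-Lipschitz for $j\ge1$.

In the upper bound, Assumption 1 was used only in (9). If $\mathbb E\,d_{\mathcal S}(X,Y)\le t_j$, then $\mathbb E|W_{j'}(X)-W_{j'}(Y)|\le\epsilon$ for $j'\in\{j,j+1\}$. For $j'\ge1$ this follows from the Lipschitz bound. For $j'=0$ it follows from Jensen's inequality and $\omega(t_0)\le\epsilon$. So (9) still holds. $\square$

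### Appendix A.2. Expanding Dynamics

Let $r_h=\gamma^{h-1}\bar r_h$, where $0<\gamma\le1$ and $\bar r_h:\mathcal Z\to[0,1]$ is $1$-Lipschitz. The Lipschitz constant of $V_1^*$ can be of order $(\gamma M)^{H-1}$. Bounds based on that constant are therefore exponential in $H$ once $\gamma M>1$. The next lemma moves this threshold, including on Euclidean spaces.

**Lemma A2.** *For these rewards, suppose that (1) and Assumption 1 hold, and that $\gamma M^{d/(d+2)}\le1$. Then Algorithm 1, run with $\omega(t)=Ht^{d/(d+2)}$, has regret $\tilde O(K^{(d+1)/(d+2)})$ with probability at least $1-p$. The hidden factor is polynomial in $H$.*

**Proof.** Put $\alpha=d/(d+2)$, and let $D_h$ be the $\alpha$-Hölder constant of $V_h^*$. As in [12], the Bellman equation and the coupling give $D_h\le\gamma^{h-1}+M^\alpha D_{h+1}$. By backward induction, $D_h\le(H-h+1)\gamma^{h-1}\le H$.

Assumptions 2 and 3 thus hold with $\omega(t)=Ht^\alpha$. The proof of Corollary 1 gives $\psi(K)\le HK^{-1/(d+2)}$, and the claim follows from Theorem 1. $\square$

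## References

1. Ye, W.; Chen, D. Analysis of performance measure in Q learning with UCB exploration. *Mathematics* **2022**, *10*, 575.
2. Jin, C.; Allen-Zhu, Z.; Bubeck, S.; Jordan, M.I. Is Q-learning provably efficient? In Proceedings of NeurIPS, 2018.
3. Song, Z.; Sun, W. Efficient model-free reinforcement learning in metric spaces. *arXiv* **2019**, arXiv:1905.00475.
4. Sinclair, S.R.; Banerjee, S.; Yu, C.L. Adaptive discretization for episodic reinforcement learning in metric spaces. *arXiv* **2019**, arXiv:1910.08151.
5. Touati, A.; Taiga, A.A.; Bellemare, M.G. Zooming for efficient model-free reinforcement learning in metric spaces. *arXiv* **2020**, arXiv:2003.04069.
6. Cao, T.; Krishnamurthy, A. Provably adaptive reinforcement learning in metric spaces. *arXiv* **2020**, arXiv:2006.10875.
7. Sinclair, S.R.; Banerjee, S.; Yu, C.L. Adaptive discretization in online reinforcement learning. *arXiv* **2021**, arXiv:2110.15843.
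8. Tiapkin, D.; Belomestny, D.; Calandriello, D.; Moulines, E.; Munos, R.; Naumov, A.; Perrault, P.; Valko, M.; Ménard, P. Model-free posterior sampling via learning rate randomization. In Proceedings of NeurIPS, 2023; arXiv:2310.18186.
9. Yang, L.F.; Ni, C.; Wang, M. Learning to control in metric space with optimal regret. *arXiv* **2019**, arXiv:1905.01576.
10. Kleinberg, R.; Slivkins, A.; Upfal, E. Multi-armed bandits in metric spaces. In Proceedings of STOC, 2008; pp. 681–690.
11. Slivkins, A. Contextual bandits with similarity information. *J. Mach. Learn. Res.* **2014**, *15*, 2533–2568.
12. Harder, H.; Peitz, S. On the continuity and smoothness of the value function in reinforcement learning and optimal control. *arXiv* **2024**, arXiv:2403.14432.
13. Wang, S.; Blanchet, J.; Glynn, P. Fast convergence of policy regret in learning stochastic optimal control. *arXiv* **2026**, arXiv:2605.26361.
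14. Heinrich, S. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*; Springer: Berlin, Germany, 2001; pp. 58–67.
15. Giles, M.B. Multilevel Monte Carlo path simulation. *Oper. Res.* **2008**, *56*, 607–617.
16. Meunier, M.; Reisinger, C.; Zhang, Y. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. *arXiv* **2025**, arXiv:2503.21224.
17. Tang, R.; Lin, L.; Yang, Y. Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. *arXiv* **2024**, arXiv:2409.20124.
18. Zhang, Z.; Zhou, Y.; Ji, X. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *arXiv* **2020**, arXiv:2004.10019.
19. Li, G.; Shi, L.; Chen, Y.; Chi, Y. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. *arXiv* **2021**, arXiv:2110.04645.
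20. Simchowitz, M.; Jamieson, K. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In Proceedings of NeurIPS, 2019.
21. Tyson, J.T.; Wu, J.-M. Characterizations of snowflake metric spaces. *Ann. Acad. Sci. Fenn. Math.* **2005**, *30*, 313–336.
22. Auer, P.; Cesa-Bianchi, N.; Freund, Y.; Schapire, R.E. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **2002**, *32*, 48–77.
23. Bertsekas, D.P.; Shreve, S.E. *Stochastic Optimal Control: The Discrete-Time Case*; Academic Press: New York, NY, USA, 1978.
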